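# The Parallel Depth of Kernel Dictionary Learning under Bounded Load

Claude

*Autonomous unpublished manuscript*

## Abstract

DISQUEAK (Calandriello, Lazaric and Valko, 2017) computes a spectrally accurate dictionary for $n$ points of effective dimension $d$ in about $\log_2(n/d)$ parallel rounds. In each round, a point takes part in $O(d\log n)$ kernel evaluations. We determine how many rounds are needed when a point may take part in at most $\Delta$ evaluations per round, and all other computation and communication is free. The answer is
$$(1+o(1))\,\frac{\log(n/d)}{\log\big((\Delta/d)\log n\big)}.$$
This holds for fixed accuracy, dictionaries of DISQUEAK's size $O(d\log n)$, $\log n\le d\le n^{1-\Omega(1)}$, kernel values at most $n$ times the regularization, and every $\Delta$ between a large constant multiple of $d\log n$ and $dn^{o(1)}$. At its own load, DISQUEAK's depth can therefore be improved by a factor of order $\log\log n$, and no further. The lower bound covers all randomized protocols that access the data through kernel evaluations. A new algorithm attains it, including the leading constant.

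## 1 Introduction

Nyström methods replace a kernel matrix by a small weighted set of its columns, called a dictionary. Alaoui and Mahoney [1] showed that sampling by ridge leverage scores (RLS) gives an accurate dictionary of size nearly linear in the effective dimension $d$. Musco and Musco [2] and Rudi et al. [3] estimate these scores quickly by comparing many points with one common set of landmarks. Calandriello, Lazaric and Valko [4] need no common set. Their algorithm DISQUEAK merges dictionaries along a tree, so that each point is on one machine at a time and each machine holds $O(d\log n)$ points. A balanced tree finishes in $O(\log n)$ rounds.

We ask whether this depth is forced by local access to the data or only by the tree. A more general protocol could publish every kernel value it computes, regroup the points in view of those values, and recall points it had set aside.

The existing lower bounds that we know of do not answer this question. Fernandez, Woodruff and Yasuda [5] bound the total number of evaluations needed for kernel ridge regression. Black, Mazumdar and Saha [6] trade rounds against total queries for deterministic partition learning. Neither limits the use of an individual point. The generic bound of $\log_s n$ rounds for machines of capacity $s$ [7] requires restricted communication, and it is constant when $d=n^{\Omega(1)}$. The closest model is the exclusive-read equivalence class sorting of Devanny, Goodrich and Jetviroj [8], a variant of Valiant's parallel comparison model [9]. There, each item takes part in one equality test per round, and $k$ classes can be found in $O(k\log n)$ rounds.

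We call the largest number of evaluations involving one point in one round the *load*. Under the assumptions listed in the abstract, we find the optimal depth at load $\Delta$ up to a factor $1+o(1)$. Section 3 gives the lower bound, and Section 4 gives a matching algorithm, SIEVE. At DISQUEAK's load, the optimal depth is
$$\Big(\frac12+o(1)\Big)\frac{\log(n/d)}{\log\log n}.$$
One might expect a round to shrink the data by at most a factor $\Delta/d$, since $\Delta$ points can need $d$ representatives. The correct factor is larger by roughly $\log n$. The same $d$ dimensions must account for the difficulty of all the rounds, and a protocol can avoid paying for a dimension twice.

## 2 Background

**Notation.** Logarithms are natural unless a base is shown. The points have feature vectors $\phi_1,\dots,\phi_n$, and we work in their span. The kernel matrix has entries $K_{ij}=\phi_i^\top\phi_j$, and $A=\sum_i\phi_i\phi_i^\top$. We divide the kernel by the regularization $\gamma$, so that $\gamma=1$.

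**Definition 1.** A *dictionary* is a vector $w\in\mathbb R_{\ge0}^n$, and its *atoms* are the indices with $w_i>0$. Let $A_w=\sum_iw_i\phi_i\phi_i^\top$. The dictionary is *$\varepsilon$-accurate* if
$$(1-\varepsilon)(A+I)\preceq A_w+I\preceq(1+\varepsilon)(A+I).$$

This is equivalent to the condition $\|P-\widetilde P\|\le\varepsilon$ of [4].

**Definition 2.** The RLS of point $i$ is $\tau_i=\phi_i^\top(A+I)^{-1}\phi_i$. The effective dimension is $d_{\rm eff}=\sum_i\tau_i$. It is at most the rank of $K$.

**Definition 3.** An *$r$-round protocol of load $\Delta$* is given the parameters and the diagonal of $K$. In each round it chooses a graph on $[n]$ of maximum degree at most $\Delta$, and learns $K_{ij}$ for every edge $\{i,j\}$. The graph may depend arbitrarily on random coins and all earlier answers. After $r$ rounds, the protocol outputs a dictionary.

If machines hold $s$ points and each point is on at most $\rho$ machines at a time, the load is at most $\rho s$. The number of machines is unrestricted.

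We use the following consequence of the DISQUEAK theorem. Its assumption $\gamma>1$ can be met by rescaling.

**Proposition 1** ([4, Thm. 2]). *There is an absolute constant $C_0\ge1$ with the following property. Let $\varepsilon\le1/3$ and $d\ge\max(1,d_{\rm eff})$, and fix a binary merge tree whose leaves partition the data. With probability at least $1-\delta$, every dictionary that DISQUEAK computes at an internal node has at most $C_0\varepsilon^{-2}d\log(n/\delta)$ atoms, and the root dictionary is $\varepsilon$-accurate. A merge evaluates the kernel only on the atoms of its two children and retains a subset of them.*

Throughout, we set
$$m=\lceil16C_0\varepsilon^{-2}d\log n\rceil.$$
One machine can merge $\lfloor\Delta/m\rfloor$ dictionaries in a round. Hence DISQUEAK succeeds in $r$ rounds, with probability at least $1-1/n$, whenever
$$m\lfloor\Delta/m\rfloor^r\ge n.\tag{1}$$

**Asymptotic regime.** Fix $\varepsilon\in(0,1/3]$ and $c\in(0,1)$. Let $n\to\infty$, with integers $d,\Delta$ satisfying
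$$\log n\le d\le n^{1-c},\qquad 2m\le\Delta\le dn^{o(1)}.\tag{R}$$
The smallest load, $2m$, is that of a binary merge. Define
$$B=\frac{\Delta\log n}{d},\qquad r^*=\frac{\log(n/d)}{\log B}.$$
Under (R), $B\to\infty$, $\log B=o(\log n)$ and $r^*\to\infty$.

## 3 Limits of Distributed RLS Sampling

The hard instances use the equality kernel. Each point has a label, and $K_{ij}$ is 1 if the labels agree and 0 otherwise. Labels are arranged in levels $0,\dots,J$, each much rarer than the previous one. One random point receives a private label, and every accurate dictionary must contain it. Equality kernels are also used in [5], and the adversary of [6] likewise divides its classes among the rounds.

To distinguish the private point from the points of level $j$, a protocol must compare it with most labels of that level. This is difficult until the more common levels have been removed. A protocol may advance a small part of the data ahead of the rest and use that part to help the remainder. The proof shows that this gains very little.

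**Theorem 1.** *Let $\varepsilon\le1/3$ and $\theta\in(0,1/2]$. Let $1\le r\le J$ and $J+2\le d\le\Delta$ be integers, and put*
$$\beta=\frac{16(J+2)\Delta}{\theta^3d}.$$
*There is a distribution on $n\times n$ kernel matrices with entries in $\{0,1\}$, unit diagonal and rank at most $d$, for which the following holds. Every $r$-round protocol of load $\Delta$ outputs an $\varepsilon$-accurate dictionary of at most $M$ atoms with probability at most*
$$e^{4\theta r}\,\theta^{J+1-r}+\frac{2M\beta^J}{n}.\tag{2}$$

**Corollary 1.** *Suppose that an $r$-round protocol of load $\Delta$ outputs an $\varepsilon$-accurate dictionary of at most $M$ atoms, with probability at least $2/3$, on every such matrix.*

*(a) Under (R), if $M\le dn^{o(1)}$, then $r\ge(1-o(1))r^*$.*

*(b) If $r+2\le d\le\Delta$, then $\Delta=\Omega\big(r^{-4}d\,(n/M)^{1/r}\big)$.*

The proofs are in Appendix A. We note three consequences.

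- **A fixed number of rounds.** For $m\le n$, (1) shows that load $2m(n/m)^{1/r}$ suffices. For fixed $r$ and $\varepsilon$, part (b) matches this up to a factor $O(\log n)$.
- **Gradual copying.** Suppose that machines hold $2m$ points and that the number of copies of a point can double in each round. Part (a), applied with $\Delta=2m\cdot2^{\lceil\sqrt{\log n}\rceil}$, shows that $\Omega(\sqrt{\log n})$ rounds are still needed.
- **Nyström reconstruction.** Multiply the hard matrices by 2. A Nyström approximation $\widetilde K$ that omits the private point then violates $K\preceq\widetilde K+I/(1-\varepsilon)$. The lower bounds therefore also apply to this weaker guarantee.

## 4 Distributed Sampling in Optimal Depth

SIEVE differs from DISQUEAK in two ways. First, it keeps *reference sets* from round to round, so a direction that has been learned need not be learned again. Second, it certifies that a point has very small global RLS by checking that several random reference sets represent it. Certified points can be thinned much more aggressively than their local RLS would allow.

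The parameters are
$$z=\lceil(\log\log n)^2\rceil,\quad W=n^{1/z},\quad T=8z,\quad D=9dz,\quad b=\Big\lfloor\frac{\Delta}{4(T+1)}\Big\rfloor.$$
Under (R), $b\ge32D$ for large $n$, and $W$ exceeds every fixed power of $\log n$.

The algorithm maintains a *pool* of weighted points $\psi_i=\sqrt{w_i}\,\phi_i$. For a subset $R$ of the pool, let $A_R=\sum_{i\in R}\psi_i\psi_i^\top$. We say that $R$ *covers* $\psi$ if
$$\psi^\top(A_R+W^{-4}I)^{-1}\psi\le W.\tag{3}$$
By the kernel trick, this test needs only the Gram matrix of $R\cup\{\psi\}$. A set covers its own members and the zero vector. Enlarging a set preserves coverage.

> **Algorithm 1: SIEVE**
>
> 1. Put all points in the pool with weight 1.
> 2. While the pool has at least $bW^5$ points, run EPOCH.
> 3. Run DISQUEAK on the weighted pool, with accuracy $\varepsilon/2$, failure probability $1/n$, and a balanced binary tree with leaves of $m$ points. Multiply its weights by the pool weights.

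> **Subroutine 1: EPOCH**, on a pool of $N$ points
>
> Let $U$ be the set of *active* points, initially the whole pool. Write $h=(T+1)\lceil |U|/((T+1)b)\rceil$ for the current $U$. Create $2h$ empty reference sets.
>
> While $|U|>N/W$, perform one round:
>
> 1. **Retire.** Keep a uniformly random collection of $2h$ reference sets. An active point is *blocked* if it belongs to two of them.
> 2. **Deal.** Pad the unblocked active points with zero vectors to obtain $hb$ items. Shuffle them uniformly and deal a batch of $b$ items to each of the $h$ smallest reference sets. A set together with its batch is a *cell*. Independently, partition the cells uniformly at random into machines of $T+1$ cells.
> 3. **Grow.** Each cell scans its batch and inserts every item that its current reference set does not cover.
> 4. **Test.** A dealt point becomes inactive if at least $T/2$ of the other $T$ sets on its machine cover it. It remains in any reference set that contains it.
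>
> **Thin.** The new pool contains all active points. Each inactive point is kept independently with probability $1/W$, and its weight is then multiplied by $W$.

The Grow step is a ridge version of the approximate linear dependence rule of Engel, Mannor and Meir [10]. Discarding the points that a random sample explains follows Clarkson [11] and Cohen et al. [12]. The gain in depth comes from charging the survivors of all rounds of an epoch to a single determinant bound.

In the next three lemmas, $A$, $\tau_i$ and $d_{\rm eff}$ refer to the pool at the start of the epoch. Call the pool *regular* if $d_{\rm eff}\le2d$ and $\|A+I\|\le4n^2$. We assume (R) and take $n$ large.

**Lemma 1.** *On a regular pool, the average size of the reference sets never exceeds $D$. Each machine holds at most $\Delta/2$ points, and each point is on at most two machines.*

**Lemma 2.** *In any round, conditionally on the past, an active point with $\tau_i>W^{-2}$ becomes inactive with probability at most $n^{-3}$.*

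**Lemma 3.** *Let $f_t$ be the fraction of the active points that survive round $t$, with $f_t=0$ after the epoch ends. On a regular pool, $\sum_t\mathbb Ef_t\le32D/b$.*

Lemma 3 bounds the *sum* of the survival fractions. Over $r$ rounds, their product is therefore about $(D/(br))^r$ at most. The extra $r$ in this denominator produces the factor $\log n$ in $B$.

**Theorem 2.** *Under (R), there is a protocol of load $\Delta$ with $(1+o(1))r^*$ rounds and the following guarantee. On every input with $d_{\rm eff}\le d$ and $\max_iK_{ii}\le n$, it outputs an $\varepsilon$-accurate dictionary of at most $m$ atoms with probability $1-o(1)$. No point is on more than two machines in any round.*

The protocol is SIEVE when $\log B\le(\log\log n)^{3/2}$, and DISQUEAK with a wide tree otherwise. The proofs are in Appendix B.

## 5 Discussion

Corollary 1(a) and Theorem 2 together give the main result.

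**Theorem 3.** *Assume (R), and consider the inputs with $d_{\rm eff}\le d$ and $\max_iK_{ii}\le n$. The least number of rounds in which a protocol of load $\Delta$ can output an $\varepsilon$-accurate dictionary of at most $m$ atoms, with probability at least $2/3$ on each such input, is*
$$(1+o(1))\,\frac{\log(n/d)}{\log\big((\Delta/d)\log n\big)}.$$

**Comparison.** The table gives the number of rounds up to a factor $1+o(1)$, with $L=\log(n/d)$.

| | $\Delta=2m$ | $\Delta=d\log^an$, fixed $a>1$ |
|---|---|---|
| DISQUEAK, by (1) | $L/\log2$ | $L/((a-1)\log\log n)$ |
| SIEVE | $L/(2\log\log n)$ | $L/((a+1)\log\log n)$ |
| Lower bound | $L/(2\log\log n)$ | $L/((a+1)\log\log n)$ |

**Scope.** The restriction on load is essential. Methods that compare all points with common landmarks have load close to $n$, and our bounds do not constrain their depth. The model treats the kernel as a black box and does not charge for routing between rounds. The hard instances have $K(x,x)=\gamma$. When $K(x,x)\ll\gamma$, uniform sampling can first reduce $n$. Finally, the $o(1)$ terms decay slowly, so we claim no practical speed-up.

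**Future work.** Theorem 1 also applies to loads between $d$ and $2m$, where we have no matching algorithm. We also do not know whether the leading constant of Theorem 2 is attainable without a bound on the diagonal.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

**Step 1: the distribution.** Let $k=\lfloor d/(J+2)\rfloor$. Then
$$\beta\ge\frac{8\Delta}{k\theta^3},\qquad\beta\theta\ge2.\tag{4}$$
Each level $j\in\{0,\dots,J\}$ has $k$ labels and probability $\pi_j\propto\beta^{-j}$. In particular, $\pi_J\ge\beta^{-J}/2$. Draw $c_1,\dots,c_n$ independently, by choosing a level and then a uniform label of that level. Finally, give a uniformly random point a private label, which belongs to no level.

The resulting equality kernel has rank at most $k(J+1)+1\le d$. Suppose that a dictionary omits the private point. In that point's direction, $A_w+I$ has value 1 and $A+I$ has value 2, so the dictionary is not accurate. It remains to bound the probability that an output of at most $M$ atoms contains the private point. By averaging over the coins, we may assume that the protocol is deterministic.

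**Step 2: changing one label.** Let $\mathcal R$ be the run on the labels $c_1,\dots,c_n$. Let $\mathcal R_v$ be the run in which $v$ is made private, and $\mathcal R_{vy}$ the run in which $v$ and $y$ receive distinct private labels. Thus $\mathcal R_v$ does not depend on $c_v$.

In any run, a point $y$ is *matched* at time $t$ if some query involving $y$ in rounds $1,\dots,t$ returned 1. Its *exposure* $e_{t,j}(y)$ is the fraction of the $k$ labels of level $j$ that are carried by points compared with $y$ in those rounds. We repeatedly use the following fact.

> **(S)** Take a run in which $y$ is private, and give $y$ an ordinary label instead. If no point compared with $y$ in rounds $1,\dots,t$ carries that label, then the answers through round $t$ and the graphs through round $t+1$ are unchanged. Otherwise, $y$ is matched at time $t$ in the new run.

Indeed, the two runs agree until $y$ is first compared with a point carrying that label, and this comparison returns 1.

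Define
$$Q_t(j)=\frac1n\sum_v\mathbb E\big[e_{t,j}(v)\text{ in }\mathcal R_v\big],\qquad Q_t(-1)=1.$$

**Step 3: one round.** Fix $t\ge1$ and $j\ge0$, and write $Q=Q_{t-1}$. We claim that
$$Q_t(j)\le Q(j)+\frac{Q(j-1)}{1-\theta}+\frac{\Delta}{k\theta}\sum_{a=0}^{j-1}\beta^{a-j}\big[2Q(a-1)+2Q(a)+Q(j)\big].\tag{5}$$

Call a point *$a$-hidden* if, at time $t-1$, it is unmatched and its exposure to level $a$ is at most $1-\theta$. Let $F_v$ be the least $a$ for which $v$ is $a$-hidden in $\mathcal R_v$, or $\infty$ if there is none. A private point is never matched, so Markov's inequality gives
$$\frac1n\sum_v\mathbb P(F_v\ge a)\le\frac{Q(a-1)}{1-\theta}\qquad(0\le a\le J).\tag{6}$$
When $F_v\ge j$, we bound the increase in the exposure of $v$ to level $j$ by 1. By (6), this contributes the second term of (5).

Now fix $a<j$. Let $E_{vy}$ be the event that $F_v=a$ and that $\mathcal R_v$ queries $\{v,y\}$ for the first time in round $t$. Each such $y$ of level $j$ increases the exposure by at most $1/k$. We count these pairs in two groups.

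*Pairs in which $y$ is $a$-hidden in $\mathcal R_v$.* Condition on all labels except $c_y$. The event being counted has conditional probability at most $\pi_j$.

Suppose that this probability is positive. For a value of $c_y$ realizing the event, $y$ is unmatched, so (S) shows that $\mathcal R_v$ agrees with $\mathcal R_{vy}$ up to the choice of the graph in round $t$. Hence $y$ is $a$-hidden in $\mathcal R_{vy}$. By (S) again, at least $\theta k$ choices of $c_y$ in level $a$ produce the same history. Since $v$ and $y$ were not compared before round $t$, these choices also leave the exposures of $v$ at time $t-1$ unchanged. All of them therefore realize $E_{vy}$, whose conditional probability is at least $\theta\pi_a$.

It follows that the event being counted has probability at most $\frac{\pi_j}{\theta\pi_a}\mathbb P(E_{vy})$. The load bound gives $\sum_y\mathbb P(E_{vy})\le\Delta\,\mathbb P(F_v=a)$. By (6), the expected number of pairs in this group is at most
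$$\frac{n\Delta\pi_j}{\theta\pi_a}\cdot2Q(a-1).\tag{7}$$

*Pairs in which $y$ is not $a$-hidden in $\mathcal R_v$.* This event does not depend on $c_v$. When it holds, $v$ is $a$-hidden. So, with conditional probability at least $\theta\pi_a$ over $c_v$, the run $\mathcal R$ agrees with $\mathcal R_v$ up to the choice of the graph in round $t$. In that case $\mathcal R$ queries $\{v,y\}$ in round $t$. Moreover, $y$ is not $a$-hidden in $\mathcal R$, because its earlier neighbours do not include $v$.

Each $y$ has at most $\Delta$ neighbours in round $t$ of $\mathcal R$. The expected number of pairs in this group is therefore at most
$$\frac{\Delta}{\theta\pi_a}\sum_y\mathbb P\big(y\text{ has level }j\text{ and is not }a\text{-hidden in }\mathcal R\big).$$
Given the other labels and that $y$ has level $j$, fact (S) shows that $y$ is matched with probability $e_{t-1,j}(y)$, computed in $\mathcal R_y$. If $y$ is unmatched and not $a$-hidden, then its exposure to level $a$ in $\mathcal R_y$ exceeds $1-\theta$. This last event is independent of $c_y$. By Markov's inequality, the preceding display is at most
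$$\frac{n\Delta\pi_j}{\theta\pi_a}\big(Q(j)+2Q(a)\big).\tag{8}$$

Adding (7) and (8), dividing by $nk$ and summing over $a<j$ proves (5).

**Step 4: solving the recursion.** Suppose that $Q(i)\le C\theta^{i+1}$ for all $-1\le i\le J$. At time 0, this holds with $C=1$. The bracket in (5) is then at most $4C\theta^a$. By (4),
$$\sum_{a<j}\beta^{a-j}\theta^a\le\frac{2\theta^{j-1}}{\beta},$$
so the last term of (5) is at most $8C\Delta\theta^{j-2}/(k\beta)\le C\theta^{j+1}$. Since $1/(1-\theta)\le1+2\theta$, we obtain
$$Q_t(j)\le C(1+4\theta)\theta^j.$$
Thus the hypothesis holds at time $t$ with $C$ replaced by $C(1+4\theta)/\theta$. By induction,
$$Q_r(J)\le e^{4\theta r}\theta^{J+1-r}.$$

**Step 5: the output.** Let $S_v$ be the event that the output of $\mathcal R_v$ has at most $M$ atoms and contains $v$. Condition on all labels except $c_v$. By (S), the run $\mathcal R$ has the same output as $\mathcal R_v$ with probability at least $\pi_J(1-e_{r,J}(v))$, where the exposure is computed in $\mathcal R_v$. Counting the atoms of the output of $\mathcal R$, whenever there are at most $M$ of them, gives
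$$\pi_J\sum_v\mathbb E\big[\mathbf 1_{S_v}(1-e_{r,J}(v))\big]\le M.$$
Hence $\frac1n\sum_v\mathbb P(S_v)\le Q_r(J)+M/(n\pi_J)$, which implies (2). ∎

### A.2 Proof of Corollary 1

(a) Fix $\xi\in(0,1)$ and suppose that $r\le(1-\xi)r^*$ for arbitrarily large $n$. Take $\theta=\xi/4$ and $J=r+\lceil\xi r\rceil$. For large $n$, we have $J+2\le\log n\le d$ and $\beta\le16B/\theta^3$.

The first term of (2) is at most $\theta(e\theta)^{\xi r}\le1/4$. Since $J\le(1-\xi^2)r^*+1$, we also have $\beta^J\le(n/d)^{1-\xi^2+o(1)}$. Finally, $M/n\le(n/d)^{-1+o(1)}$, so the second term tends to zero. This contradicts success probability $2/3$.

(b) Take $J=r$ and $\theta=1/(12r)$. The first term of (2) is less than $1/6$, so $\beta^r\ge n/(4M)$. The claim follows from $\beta=O(r^4\Delta/d)$. ∎

## Appendix B: Proofs for Section 4

At the start of any round, $|U|>N/W\ge bW^4$. Therefore
$$W^4\le|U|/b\le h\le2|U|/b.\tag{9}$$
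Blocked points are not dealt, so no point ever belongs to more than two of the current reference sets. Hence
$$\sum_RA_R\preceq2A.\tag{10}$$

### B.1 Proof of Lemma 1

For $\mu\ge0$,
$$\log(1+2\mu)\le2\log(1+\mu)\le\frac{2\mu}{1+\mu}\big(1+\log(1+\mu)\big).$$
Summing over the eigenvalues of a regular pool gives
$$\log\det(I+2A)\le4d\big(1+\log(4n^2)\big)\le9d\log n.$$

An inserted point violates (3). By the matrix determinant lemma, it multiplies $\det(I+W^4A_R)$ by more than $W$. Concavity of $\log\det$, together with (9) and (10), now gives
$$\frac{\log W}{2h}\sum_R|R|\le\log\det\Big(I+\frac{W^4}{2h}\sum_RA_R\Big)\le9d\log n.$$
The average size is thus at most $9dz=D$, both before and after the Grow step.

In particular, each of the $h$ smallest sets starts the round with at most $2D$ points. A machine therefore holds at most $(T+1)(2D+b)\le\Delta/2$ points. A blocked point occurs in two sets and no batch. A dealt point starts the round in at most one set and one batch. An inactive point occurs in at most two sets. ∎

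### B.2 Proof of Lemma 2

Let $\tau=\tau_i>W^{-2}$ and $g=(A+I)^{-1}\psi_i$. Then $g^\top\psi_i=g^\top(A+I)g=\tau$. If $R$ covers $\psi_i$, the Cauchy–Schwarz inequality gives
$$\tau^2\le W\,g^\top(A_R+W^{-4}I)g.$$
Since $\|g\|^2\le\tau$, it follows that
$$g^\top A_Rg\ge\frac{\tau}{W^3}-\frac{\tau}{W^4}\ge\frac{\tau}{2W^3}.$$
By (10), $\sum_Rg^\top A_Rg\le2\tau$. So at most $4W^3$ of the grown sets cover $\psi_i$.

The grouping into machines is independent of the Grow step. Given the grown cells, the point is tested against a uniform $T$-subset of the other $h-1\ge W^4-1$ cells. The probability that at least half of them cover it is at most
$$2^T\Big(\frac{4W^3}{W^4-1}\Big)^{T/2}\le\Big(\frac{32}{W}\Big)^{4z}=32^{4z}n^{-4}\le n^{-3}.\qquad∎$$

### B.3 Proof of Lemma 3

Let $\sigma_t$ be the increase in the average size of the $2h$ reference sets during the Grow step of round $t$. Set $\sigma_t=0$ after the epoch ends. The Retire step preserves the average size in conditional expectation. The average starts at zero and never exceeds $D$, so
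$$\sum_t\mathbb E\sigma_t\le D.\tag{11}$$

*Dealt points.* Condition on the state after the Retire step. For cell $j$, let $a_j$ be its number of insertions. Let $u_j$ be the number of the $hb$ items that its grown set fails to cover.

Reveal the batch of cell $j$ one item at a time. Before each draw, all items already drawn are covered. The next item is therefore inserted with probability at least the current number of uncovered items divided by $hb$. That number is at least $u_j$. Summing over the $b$ draws gives $\mathbb Ea_j\ge\mathbb Eu_j/h$.

If $q$ of the grown sets fail to cover a dealt point, it fails $Tq/(h-1)$ tests in expectation. By Markov's inequality, it stays active with probability at most $2q/(h-1)$. The expected number of dealt survivors is thus at most
$$\frac{2}{h-1}\sum_j\mathbb Eu_j\le4\sum_j\mathbb Ea_j=8h\,\mathbb E\sigma_t\le\frac{16|U|}{b}\,\mathbb E\sigma_t.$$

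*Blocked points.* There are none in the first round. For a later round, condition on the state before the Retire step. The retained sets have total size at most $2hD$, so by (9) the blocked fraction of $U$ is at most $2D/b$.

Also by (9), at most a fraction $2f_{t-1}$ of the previous sets is retained. Two given sets are therefore both retained with probability at most $4f_{t-1}^2$. Since $b\ge32D$, the expected blocked fraction is at most
$$\min\{2D/b,\;4f_{t-1}^2\}\le f_{t-1}\sqrt{8D/b}\le f_{t-1}/2.$$

Setting $f_0=0$, we conclude that
$$\mathbb Ef_t\le\frac{16}{b}\mathbb E\sigma_t+\frac12\mathbb Ef_{t-1}.$$
Sum over any finite number of rounds and apply (11). ∎

### B.4 Proof of Theorem 2

Write $\lambda=\log\log n$. The protocol aborts if it would exceed its load or its round budget.

If $\log B>\lambda^{3/2}$, then $\log\lfloor\Delta/m\rfloor=\log B-O(\lambda)=(1-o(1))\log B$, and (1) proves the theorem. From now on, assume $\log B\le\lambda^{3/2}$. Note that $\log B\ge\lambda$.

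**Step 1: the length of an epoch.** Put
$$r_0=\Big\lceil(1+\lambda^{-1/2})\frac{\log W}{\log B}\Big\rceil.$$
On a regular pool, Lemma 3 and Markov's inequality give $\sum_tf_t\le32z^2D/b$ with probability at least $1-z^{-2}$. On this event, the inequality of arithmetic and geometric means gives
$$\prod_{t\le r_0}f_t\le\Big(\frac{32z^2D}{br_0}\Big)^{r_0}.$$
We have $r_0\ge(\log n)/\lambda^{O(1)}$ and $b/D\ge(\Delta/d)/\lambda^{O(1)}$. Hence, for large $n$,
$$\log\frac{br_0}{32z^2D}\ge\log B-O(\log\lambda)\ge\frac{\log B}{1+\lambda^{-1/2}}.$$
The product is therefore at most $1/W$, and the epoch ends within $r_0$ rounds. Its load is at most $\Delta$ by Lemma 1.

**Step 2: thinning.** By Lemma 2, except with probability $r_0n^{-2}$, every inactive point has $\tau_i\le W^{-2}$. Condition on such an outcome. Let $\omega_i$ be the factor applied to the weight of point $i$, which is zero if the point is dropped. Put $v_i=(A+I)^{-1/2}\psi_i$ and $\eta=W^{-1/4}$.

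We use the matrix Bernstein inequality [13]. For independent centered symmetric matrices $X_i$ of dimension at most $n$, with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le s$, it states that
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>\eta\Big)\le2n\exp\Big(-\frac{\eta^2}{2s+2a\eta/3}\Big).$$
For $X_i=(\omega_i-1)v_iv_i^\top$, we may take $a=s=1/W$. The new pool is therefore $\eta$-accurate for the old one, except with probability $2ne^{-\sqrt W/3}$.

Suppose that the old effective dimension is at most $d'$, where $d'\ge1$. The variable $\sum_i\omega_i\tau_i$ has mean at most $d'$ and variance at most $d'/W$. By Chebyshev's inequality, it is at most $(1+\eta)d'$ except with probability $W^{-1/2}$. Together with $\eta$-accuracy, this bounds the new effective dimension by
$$\frac{\sum_i\omega_i\tau_i}{1-\eta}\le\frac{1+\eta}{1-\eta}\,d'.$$

Finally, a Chernoff bound shows that the new pool has at most $3N/W$ points, except with probability $e^{-N/(3W)}$. For large $n$, all conclusions of Steps 1 and 2 hold together with probability at least $1-2z^{-2}$.

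**Step 3: all epochs.** An epoch starts only if the pool has at least $bW^5\ge dW^5$ points, and a successful epoch shrinks the pool by a factor of at least $W/3$. As long as all epochs succeed, their number is therefore at most
$$\frac{\log(n/d)}{\log(W/3)}\le2z.$$
Initially $d_{\rm eff}\le d$ and $\|A+I\|\le n^2+1$. Since $z\eta\to0$, Step 2 shows inductively that every pool is regular and is $o(1)$-accurate for the original data. Thus all epochs succeed with probability $1-O(1/z)$. Because $r_0\to\infty$, they use at most
$$r_0\,\frac{\log(n/d)}{\log(W/3)}=(1+o(1))r^*$$
rounds in total.

**Step 4: the final merges.** The last pool has fewer than $\Delta W^5$ points and effective dimension at most $2d$. By Proposition 1, with probability at least $1-1/n$, all dictionaries in the final tree have at most $m$ atoms, and the root is $(\varepsilon/2)$-accurate for this pool. The load is at most $2m\le\Delta$.

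The depth of this tree is
$$O(\log B+\log W)=O\big((\log n)/\lambda^2\big).$$
This is $o(r^*)$, because $r^*\ge c(\log n)/\lambda^{3/2}$. Composing the accuracy guarantees, the output is $(\varepsilon/2+o(1))$-accurate for the original data, and hence $\varepsilon$-accurate for large $n$. ∎
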